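\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\X{{\cal X}}
\def\N{\mathbb N}
\def\C{\mathcal C}
\def\E{{\bf E}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{A short proof that predictable classes of processes\\ have countable mixture predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symbols from a finite alphabet are drawn from an unknown process $\mu$, and a predictor must assign probabilities to each symbol before seeing it. All that is known is a class $\C$, with no assumed structure, that contains $\mu$. D.~Ryabko proved that whenever some predictor is consistent on all of $\C$, so is a mixture of countably many members of $\C$. This holds both for total variation and for expected average Kullback--Leibler divergence, and the second case carries the difficulty. We give a half-page proof of that case, using only Jensen's inequality and the growth of the harmonic series. The proof also shows that any predictor can be matched by a mixture up to an additive $\log(4n(n+1))$ in cumulative loss at time $n$. The total variation case is included, with a short classical argument.
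\end{abstract}

\section{Introduction}
Suppose that symbols $x_1,x_2,\dots$ from a finite set $\X$ are revealed one at a time, and that we must forecast each of them from its predecessors. The law $\mu$ of the sequence is an unknown member of a given class $\C$ of probability measures on $\X^\infty$. A forecasting rule is itself such a measure, and it is successful if its conditional probabilities approach those of $\mu$, whichever $\mu\in\C$ is the true law. Ryabko \cite{R09} showed that, if there is a successful rule at all, then there is one of the form $\sum_k w_k\mu_k$ with $\mu_k\in\C$. The purpose of this note is to give a simpler proof of this theorem.

Our {\bf motivation} is the contrast between the theorem and its known proofs. The statement is a basic one: nothing is lost asymptotically by being Bayesian with a suitable discrete prior. Yet for Kullback--Leibler (KL) divergence the proofs take several pages of estimates.

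{\bf Prior work}.
For each $n$, the proof in \cite{R09} and in its journal version \cite{R10} builds a greedy cover out of the sets of words of length $n$ on which a member of $\C$ is not much smaller than the given predictor $\rho$. It bounds the probability of what is left uncovered, first under $\rho$ and then under $\mu$, and adds a regularizing measure to control the loss there. In \cite{R17} the result is extended to predictors whose average loss does not vanish, by slicing the likelihood ratio into levels and covering each level separately. A finer analysis of that construction bounds the excess cumulative loss of the mixture by $8\log n+O(\log\log n)$; see \cite{R19} and the monograph \cite{R20}. These are the proofs known to us. From them we keep the plan of treating each $n$ separately and then mixing over $n$ with polynomially decreasing weights.

The inequality we use for a single $n$ has a different origin. The reverse information projection $q$ of $\rho$ on a convex set of distributions satisfies $\E_\mu(\rho/q)\le1$ for every $\mu$ in the set (Li \cite{Li}; see also \cite[Theorem~1]{LGH}). On a finite space this is the optimality condition for a log-optimal portfolio \cite[Chapter~16]{CT}. That projecting on the convex hull of a model improves a predictor at a fixed horizon is remarked, for example, in \cite[Appendix~B]{FUF}. The projection is a limit of mixtures and need not be a mixture itself. Greedy approximations to it are studied in \cite{LB,LGH}, and our rule for choosing the next component is of the Frank--Wolfe type \cite{FW}. None of these results is used in the proofs below.

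{\bf The results.}
We prove both theorems of \cite{R09} with no additional assumptions. For KL divergence, the observation is that $\E_\mu(\rho/q)\le4$ at each horizon is all one needs, and that a plain average $q$ of finitely many members of $\C$ achieves it. As long as some $\mu\in\C$ violates the inequality, add it to the average; a telescoping sum shows that this must stop. The argument requires neither the covers and exceptional sets of the earlier proofs, nor the compactness, first-order conditions and approximation that a proof through the projection would involve. It also gives a smaller finite-time bound than that of \cite{R19}. For total variation we use the exhaustion argument of Halmos and Savage \cite[Lemma~7]{HS}, which we reproduce in full and for which we claim no novelty.

\section{Preliminaries}
Throughout, $\X$ is finite, $\N=\{1,2,\dots\}$, and logarithms are natural. A measure means a probability measure on $\X^\infty$, equipped with the sigma-field $\mathcal F$ generated by cylinders. We abbreviate $x_1,\dots,x_n$ to $x_{1..n}$. For a word $x\in\X^n$, we write $\mu(x)$ for the $\mu$-probability that the sequence begins with $x$. Expectation under $\mu$ is written $\E_\mu$.

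The first criterion of success compares forecasts of the entire future.
\begin{definition}
A measure $\rho$ predicts $\mu$ in total variation if, $\mu$-almost surely, $\rho(x_{1..n})>0$ for all $n$ (so that its forecasts are defined) and
$$
\sup_{B\in\mathcal F}|\rho(B|x_{1..n})-\mu(B|x_{1..n})|\to0.
$$
\end{definition}
As in \cite{R09}, we use the theorem of Blackwell and Dubins \cite{BD} together with its converse, due to Kalai and Lehrer \cite{KL}:
\begin{equation}\label{eq:bd}
\rho\text{ predicts }\mu\text{ in total variation}\quad\Longleftrightarrow\quad\mu\ll\rho,
\end{equation}
where $\ll$ denotes absolute continuity. This is needed only for Theorem~\ref{th:1}.

The second criterion adds up the expected errors of one-step forecasts:
$$
d_n(\mu,\rho):=\E_\mu\sum_{t=1}^n\sum_{a\in\X}\mu(a|x_{1..t-1})\log\frac{\mu(a|x_{1..t-1})}{\rho(a|x_{1..t-1})}.
$$
\begin{definition}
A measure $\rho$ predicts $\mu$ in expected average KL divergence if $d_n(\mu,\rho)/n\to0$.
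\end{definition}
Since the probability of a word is the product of the conditional probabilities of its symbols,
\begin{equation}\label{eq:kl}
d_n(\mu,\rho)=\E_\mu\log\frac{\mu(x_{1..n})}{\rho(x_{1..n})}.
\end{equation}
This quantity is nonnegative, and it is infinite exactly when $\rho(x)=0<\mu(x)$ for some $x\in\X^n$.

\section{Main results}

\begin{theorem}\label{th:1}
Suppose that a measure $\rho$ predicts every member of a nonempty class $\C$ in total variation. Then there are $\mu_1,\mu_2,\dots\in\C$ such that, for all positive weights $w_k$ with sum 1, the mixture $\nu:=\sum_{k\in\N}w_k\mu_k$ also predicts every member of $\C$ in total variation.
\end{theorem}
Following \cite{HS}, we choose a countable subclass whose densities are positive on as large a set as possible.
\begin{proof}
By~(\ref{eq:bd}), each $\mu\in\C$ has a density $f_\mu$ with respect to $\rho$. For a nonempty countable $D\subset\C$ put $T_D:=\bigcup_{\mu\in D}\{f_\mu>0\}$. The supremum of $\rho(T_D)$ is attained: take the union of a sequence of sets $D$ along which it is approached. Fix a maximizing $D$ and list it as $\mu_1,\mu_2,\dots$, with repetitions if it is finite.

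Let $\mu\in\C$. Comparing $D$ with $D\cup\{\mu\}$ gives $\rho(\{f_\mu>0\}\setminus T_D)=0$, so $\mu(T_D)=1$. The density $\sum_kw_kf_{\mu_k}$ of $\nu$ is positive on $T_D$. Hence $\nu(B)=0$ implies $\rho(B\cap T_D)=0$, and then $\mu(B)=\mu(B\cap T_D)=0$. Thus $\mu\ll\nu$, and~(\ref{eq:bd}) finishes the proof.
\end{proof}

\begin{theorem}\label{th:2}
For every nonempty class $\C$ of measures and every measure $\rho$, there are $\mu_1,\mu_2,\dots\in\C$ and positive weights $w_k$ with sum 1 such that $\nu:=\sum_{k\in\N}w_k\mu_k$ satisfies
\begin{equation}\label{eq:main}
d_n(\mu,\nu)\le d_n(\mu,\rho)+\log\bigl(4n(n+1)\bigr)\quad\text{for all }\mu\in\C,\ n\in\N.
\end{equation}
In particular, if $\rho$ predicts every member of $\C$ in expected average KL divergence, then so does $\nu$.
\end{theorem}
The last sentence is Theorem~2 of \cite{R09}; it follows on dividing~(\ref{eq:main}) by $n$.

The proof rests on two readings of the sum $\sum_x\mu(x)\rho(x)/q(x)$. As $\E_\mu(\rho/q)$, it controls how much worse $q$ is than $\rho$ at predicting $\mu$. As $\E_\rho(\mu/q)$, it measures how much $\E_\rho\log q$ grows when a little of $\mu$ is added to $q$. So adding a badly predicted measure always brings a large gain, while the total gain is limited because probabilities are at most~1.

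\begin{proof}
{\em Step 1: one horizon.}
Fix $n$, and let $A$ be the set of words $x\in\X^n$ that have positive probability under some member of $\C$. We claim that there is an average $\nu_n$ of finitely many members of $\C$, repetitions allowed, that is positive on $A$ and satisfies
\begin{equation}\label{eq:claim}
\sum_{x\in A}\mu(x)\frac{\rho(x)}{\nu_n(x)}\le4\quad\text{for all }\mu\in\C.
\end{equation}

Since $A$ is finite and repetitions are allowed, we can pick $\mu_1,\dots,\mu_m\in\C$ whose sum is at least 1 at every $x\in A$. Write $S_k:=\mu_1+\dots+\mu_k$. If the claim is false, then for $k=m,m+1,\dots$ in turn we can pick a measure $\mu_{k+1}\in\C$ for which the average $S_k/k$ violates~(\ref{eq:claim}), that is,
$$
\sum_{x\in A}\rho(x)\frac{\mu_{k+1}(x)}{S_k(x)}>\frac4k.
$$
For $k\ge m$ put $\Phi_k:=\sum_{x\in A}\rho(x)\log S_k(x)$. On $A$ we have $1\le S_k\le k$, so $0\le\Phi_k\le\log k$ and $0\le\mu_{k+1}/S_k\le1$. As $\log(1+t)\ge t/2$ for $t\in[0,1]$,
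$$
\Phi_{k+1}-\Phi_k=\sum_{x\in A}\rho(x)\log\left(1+\frac{\mu_{k+1}(x)}{S_k(x)}\right)>\frac2k.
$$
Summing these increments gives, for every $k>m$,
$$
\log k\ \ge\ \Phi_k\ \ge\ \sum_{j=m}^{k-1}\frac2j\ \ge\ 2\log\frac km.
$$
This is false for $k>m^2$, and the claim follows.

{\em Step 2: all horizons.}
Let
$$
\nu:=\sum_{n\in\N}\frac{\nu_n}{n(n+1)}.
$$
The coefficients sum to 1 and each $\nu_n$ is a finite average of members of $\C$, so $\nu$ has the required form. Fix $\mu\in\C$ and $n\in\N$. We may assume $d_n(\mu,\rho)<\infty$, and then both $\rho(x_{1..n})$ and $\nu(x_{1..n})$ are $\mu$-almost surely positive. By~(\ref{eq:kl}) and Jensen's inequality,
$$
d_n(\mu,\nu)-d_n(\mu,\rho)=\E_\mu\log\frac{\rho(x_{1..n})}{\nu(x_{1..n})}\le\log\E_\mu\frac{\rho(x_{1..n})}{\nu(x_{1..n})}.
$$
Since $\nu\ge\nu_n/(n(n+1))$, the last expectation is at most $4n(n+1)$ by~(\ref{eq:claim}).
\end{proof}

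\section{Discussion}
The proof of~(\ref{eq:main}) never uses the quality of $\rho$ as a predictor, which is why it also covers the non-vanishing losses considered in \cite{R17,R19}. A single horizon costs at most $\log4$, and the rest of the bound is the price of mixing over horizons. Replacing $1/(n(n+1))$ in Step~2 by weights proportional to $1/(n\log^2(n+1))$ gives, for $n\ge2$,
$$
d_n(\mu,\nu)\le d_n(\mu,\rho)+\log n+2\log\log n+O(1),
$$
with an absolute constant. Compared with \cite{R19}, this lowers the leading coefficient from 8 to 1 and removes the dependence on the size of the alphabet.

Because Step~1 bounds the expectation of the likelihood ratio, and not just that of its logarithm, it also says something about individual sequences. For the mixture of Step~2 and any $\mu\in\C$, the series $\sum_nn^{-4}\rho(x_{1..n})/\nu(x_{1..n})$ has finite $\mu$-expectation. Hence, $\mu$-almost surely, $\nu(x_{1..n})\ge n^{-4}\rho(x_{1..n})$ for all large $n$.

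Like the earlier constructions, this one starts from a given predictor $\rho$ and requires a search through $\C$ at each stage. It does not decide which classes admit a predictor, nor does it provide an efficient way to compute the prior.

\end{document}
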